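# Comparing Signed Subgraph Counts with the 4-Cycle: Information Inequalities and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bangachev and Bresler rank signed subgraph counts, as tests between a stochastic block model (SBM) and $\mathbb G(n,1/2)$, by the scaled Fourier coefficient $\Psi(H)=|\Phi(H)|^{1/|V(H)|}$. They prove that $\Psi(H)\le\Psi(C_4)$ in every SBM when $H$ is a longer cycle or $K_4$ minus an edge. We study how far this list extends.

From any integer linear form $L$ in joint entropies we construct a connected bipartite graph $H_L$. If $L\ge0$ is an information inequality, then $\Psi(H_L)\le\Psi(C_4)$ in every SBM. If $L\ge0$ fails for ranks of subspaces over a finite field, then in some SBMs $H_L$ beats the 4-cycle by a polynomial factor while all star and triangle coefficients vanish.

We combine this with a recent construction, quoted without proof, of forms that hold for entropy if a given machine runs forever and fail for subspaces if it halts. It follows that no algorithm decides whether the 4-cycle dominates a given graph, or whether stars, the triangle and the 4-cycle together do. In contrast, over non-negative SBMs the 4-cycle dominates a bipartite graph without isolated vertices exactly when that graph has a 2-factor.

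Finally, for even $d$ we show that $K_{2,t}$ dominates all $d$-regular bipartite graphs if and only if $t=2d-2$.

## 1 Introduction

### 1.1 Background

**Quasirandomness and Testing.** Chung, Graham, and Wilson [CGW89] showed that edge and 4-cycle counts close to those of a random graph force all other small subgraph counts to be close as well. Bangachev and Bresler [BB25] look for a counterpart at the finer scale of hypothesis testing.

An SBM consists of a positive probability vector $p$ on a finite set of communities and a symmetric matrix $Q$ with entries in $[-1,1]$. Vertices receive independent labels from $p$, and two vertices labeled $x,y$ are joined with probability $(1+Q_{xy})/2$. For a graph $H$ with $v(H)$ vertices, none isolated, put
$$\Phi(H)=\sum_{x}\prod_{u\in V(H)}p_{x_u}\prod_{uv\in E(H)}Q_{x_ux_v},\qquad \Psi(H)=|\Phi(H)|^{1/v(H)}.$$
The mean of the signed count of $H$ is much larger in magnitude than its standard deviation under $\mathbb G(n,1/2)$ exactly when $\Psi(H)=\omega(n^{-1/2})$. Thus $\Psi$ ranks the signed counts. Our results concern this ranking, and we do not estimate variances under the SBM.

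Conjecture 1 of [BB25] proposes that stars, the triangle, and the 4-cycle suffice for constant-degree testing of every SBM. For planted subgraphs, stars alone suffice [YZZ24].

**One-to-One Comparisons.** Say that $K$ *dominates* $H$ if $\Psi(H)\le\Psi(K)$ in every SBM. Theorem 1.5 of [BB25] shows that $C_4$ dominates every longer cycle and $K_4$ minus an edge. The authors remark that the second argument extends to other sufficiently symmetric graphs. This leads to our question:

> *Which graphs does the 4-cycle dominate?*

**Information Inequalities.** A *form* is an expression $L(g)=\sum_{\emptyset\ne A\subseteq[k]}c_A\,g(A)$ with integer coefficients.

- $L$ is an *information inequality* if $L(g)\ge0$ whenever $g(A)=\operatorname{Ent}(X_A)$ is the Shannon entropy function of finite-valued random variables $X_1,\dots,X_k$.
- $L$ *fails for subspaces* if $L(g)<0$ for some $g(A)=\dim\sum_{j\in A}U_j$, where the $U_j$ are subspaces of a finite vector space.

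No form has both properties. Some, such as Ingleton's, have neither.

### 1.2 Our Results

#### 1.2.1 Comparisons with the 4-Cycle

**Theorem 1.1 (Main Result).** *There is an algorithm that turns any form $L$ into a connected bipartite graph $H_L$ with the following properties.*

1. *If $L$ is an information inequality, then $C_4$ dominates $H_L$.*
2. *If $L$ fails for subspaces, then there are $\epsilon>0$ and a sequence of SBMs in which $\Phi$ vanishes on the triangle and on all stars, $0<\Psi(C_4)\to0$, and*
$$\Psi(H_L)\ge\Psi(C_4)^{1-\epsilon}.$$

So every information inequality yields a one-to-one comparison. This includes inequalities such as that of Zhang and Yeung [ZY98], which do not follow from Shannon's. To deduce undecidability, we use the following recent result.

**Theorem 1.2 ([Dio26]).** *There is an algorithm that turns a Turing machine $M$ into a form $L_M$ that is an information inequality if $M$ runs forever and fails for subspaces if $M$ halts.*

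In [Dio26], the results for entropy and for subspaces are recorded separately, as Theorem 1.2 and Corollary 6.6. The second is described as a consequence of the construction behind the first. We need both conclusions for the same $L_M$, and we take this joint statement from that construction without reproving it. Only the next corollary depends on it.

**Corollary 1.3 (Undecidability, using Theorem 1.2).** *Neither of the following is decidable for connected bipartite graphs $H$.*

1. *Does $C_4$ dominate $H$?*
2. *Are there constants $C,D$ such that every SBM satisfies*
$$\Psi(H)\le C\max\{\Psi(C_3),\Psi(C_4),\Psi(K_{1,1}),\dots,\Psi(K_{1,D})\}\,?$$

*Moreover, no computable function of $v(H)$ bounds the number of communities needed to refute a false comparison $\Psi(H)\le\Psi(C_4)$. No sound proof system with mechanically checkable proofs establishes all the true ones.*

Thus no effective method can complete the list of comparisons in [BB25]. Nor can one determine for which graphs their conjectured family of tests is adequate in the sense of $\Psi$.

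#### 1.2.2 Two Settings with Exact Answers

Negative entries of $Q$ are essential for Corollary 1.3. Recall that a *2-factor* is a spanning 2-regular subgraph. Its existence can be tested in polynomial time.

**Theorem 1.4 (Non-Negative SBMs).** *A bipartite graph $H$ without isolated vertices satisfies $\Psi(H)\le\Psi(C_4)$ in all SBMs with entrywise non-negative $Q$ if and only if it has a 2-factor.*

Section 1.4.2 of [BB25] singles out $\Psi(H)\le\Psi(K_{2,d})$ as the inequality one would want when $H$ has a vertex of degree $d$. For regular bipartite graphs of even degree, we find the correct version.

**Theorem 1.5 (Comparison with $K_{2,t}$).** *Let $d\ge2$ be even. Then $K_{2,2d-2}$ dominates every $d$-regular bipartite graph. For $t\ne2d-2$, the graph $K_{2,t}$ does not dominate $K_{d,d}$, even up to a constant factor.*

### 1.3 Prior Techniques and Barriers

Lovász [Lov11] compared signed densities using Cauchy–Schwarz. For example, $|\Phi(H)|\le\Phi(C_4)$ whenever $H$ has two non-adjacent vertices of degree at least two. Domination requires the exponent $v(H)/4$ on the right.

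Linear inequalities between graph densities are undecidable [HN11], and so are polynomial inequalities for weighted graphs [BRW24]. Entropy was linked to comparisons of two homomorphism counts in [KR11, AKNS21]. The closest results to ours are the recent proofs that such comparisons are undecidable [Dio26, Bag26]. There, both patterns belong to the input and the weights are non-negative. Here one graph is fixed to be $C_4$, and Theorem 1.4 shows that the non-negative bipartite problem is then easy. Two difficulties arise.

**Challenge 1.** We cannot give an entropy term a large weight by simply duplicating vertices. Duplication creates complete bipartite subgraphs, and already $K_{3,3}$ is not dominated by $C_4$.

**Challenge 2.** A counterexample may use a different interaction on each edge of $H$, but every one of them contributes to $\Phi(C_4)$. To encode conditioning, we need edges whose interaction is unrestricted.

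### 1.4 Our Key Ideas

**Twins and Checks.** Each variable is represented by two twin vertices, and each conditional entropy by a *check* vertex. Summing out a check gives a function whose $L^2$ norm over an adjacent twin pair is controlled by the 4-cycle. The entropy method for partition functions (see [Kah01, KR11]) then applies despite the signs. In the other direction, additive characters turn checks into linear equations.

**Chains.** To address Challenge 1, we tie $q$ copies of a check together along a path. Their total weight becomes that of one check, so fractional weights become available.

**Shields.** To address Challenge 2, we glue a copy of $K_{3,3}$ along an edge. This costs nothing in the upper bound. In a counterexample, it hides the interaction on that edge from the 4-cycle.

## 2 Preliminaries

### 2.1 Notation and Simple Facts

We allow positive community weights $\mu$ that need not sum to one. Write $Z(H)$ for the sum defining $\Phi(H)$, with $\mu$ in place of $p$. Then $Z(C_4)^{1/4}$ is the Schatten 4-norm of the matrix $(\sqrt{\mu_x}Q_{xy}\sqrt{\mu_y})$, so it is positive unless $Q=0$. If $\mu$ is proportional to $p$, then
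$$\frac{\Psi(H)}{\Psi(C_4)}=\frac{|Z(H)|^{1/v(H)}}{Z(C_4)^{1/4}}.\tag{1}$$
Both $\Phi$ and $\Psi$ are multiplicative under the tensor product $(p\otimes p',Q\otimes Q')$. For a set function $g$, we write $g(A\mid B)=g(A\cup B)-g(B)$.

**Lemma 2.1.** *For functions $f,g$ on the communities with values in $[-1,1]$,*
$$\Big|\sum_{x,x'}\mu_x\mu_{x'}f(x)f(x')\Big(\sum_y\mu_yg(y)Q_{xy}Q_{x'y}\Big)^2\Big|\le Z(C_4).$$

*Proof.* Replacing $f$ by $1$ can only increase the left side. The result equals $\sum_{y,y'}\mu_y\mu_{y'}g(y)g(y')(\sum_x\mu_xQ_{xy}Q_{xy'})^2$. Now replace $g$ by $1$. ∎

### 2.2 Colored Models

A *colored model* for $H$ gives each vertex $u$ a finite label set $\Omega_u$ and a mass $M_u>0$. It gives each edge $uv$ a kernel $W_{uv}:\Omega_u\times\Omega_v\to\mathbb C$ of modulus at most one. With independent uniform labels, define
$$\text{value}=\prod_uM_u\cdot\mathbb E\prod_{uv}W_{uv}(x_u,x_v),$$
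$$\text{load}(uv)=M_u^2M_v^2\;\mathbb E_{x,x'}\Big|\mathbb E_yW_{uv}(x,y)\overline{W_{uv}(x',y)}\Big|^2.$$
The load is the fourth power of the Schatten 4-norm of $\sqrt{M_uM_v/(|\Omega_u||\Omega_v|)}\,W_{uv}$. The model is *admissible* if all loads are at most one.

Suppose $\phi:\Omega_u\to G$ is a surjective homomorphism of finite abelian groups, $\Omega_v$ is the character group $\widehat G$, and $W_{uv}(x,\chi)=\chi(\phi(x))$. Orthogonality of characters gives
$$\text{load}(uv)=M_u^2M_v^2/|G|.\tag{2}$$

The next lemma is a polarization argument of the kind used for graph norms [Hat10].

**Lemma 2.2.** *If $H$ has admissible colored models whose values are unbounded in modulus, then $\Psi(H)/\Psi(C_4)$ is unbounded over SBMs with $Q\neq0$. If $H$ is bipartite, these SBMs can be taken to have $\Phi(C_3)=0$. If the kernels are non-negative, $Q$ can be taken non-negative.*

*Proof.* Let $H$ have $e$ edges, and take an admissible model of value $z$. Split each kernel into real and imaginary parts, which does not increase its load. By multilinearity, some choice of parts gives a real admissible model of value $z'$ with $|z'|\ge2^{-e}|z|$.

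Use $\bigsqcup_u\Omega_u$ as the set of communities, with weight $M_u/|\Omega_u|$ on each element of $\Omega_u$. For signs $(\eta_{uv})$, let the symmetric matrix $Q$ equal $\eta_{uv}W_{uv}$ on $\Omega_u\times\Omega_v$ for each edge $uv$, and zero on the blocks of non-edges. The triangle inequality gives $Z(C_4)^{1/4}\le2e$.

Now $Z(H)$ is a sum indexed by homomorphisms $H\to H$. Multiply it by $\prod\eta_{uv}$ and average over the signs. Only homomorphisms that cover every edge an odd number of times remain. They are bijective on edges, hence on vertices, so they are automorphisms. Each contributes $z'$. Thus $|Z(H)|\ge|z'|$ for some signs, and (1) proves the first claim.

If $H$ is bipartite, so is the support of $Q$, and $\Phi(C_3)=0$. For non-negative kernels, take all signs positive, so that $Z(H)\ge z$. ∎

### 2.3 A Normal Form for Information Inequalities

Put $\rho_j=\sum_{A\ni j}c_A$. Chan's theorem [Cha03] states that $L$ is an information inequality if and only if all $\rho_j\ge0$ and
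$$L^{\rm bal}(g)=L(g)-\sum_j\rho_j\,g(j\mid[k]\setminus j)$$
is an information inequality. The rewriting below follows an idea from [AKNS21].

**Lemma 2.3.** *It suffices to prove Theorem 1.1 for forms*
$$L(g)=\sum_{j=1}^k\sum_{t=1}^qg(j\mid A_{jt})-q\,g([k]),\tag{3}$$
*where $A_{jt}\subseteq[k]\setminus\{j\}$ and $A_{j1}=[j-1]$.*

*Proof.* If some $\rho_j<0$, then $L$ is not an information inequality. We replace it by $g(\{1,2\})-g(1)-g(2)$, which fails for subspaces. Otherwise we replace $L$ by $L^{\rm bal}$. This preserves being an information inequality, by Chan's theorem. It also preserves failure for subspaces, because $L^{\rm bal}\le L$ on rank functions. In both cases all $\rho_j$ are now zero.

Write $L(g)=\sum_{A\in\mathcal L^+}g(A)-\sum_{B\in\mathcal L^-}g(B)$ with multisets $\mathcal L^\pm$. Add $[k]$ to both, and let $q=|\mathcal L^-|$. Use the telescoping identities
$$g(A)=\sum_{j\in A}g(j\mid A\cap[j-1]),\qquad -g(B)=\sum_{j\notin B}g(j\mid B\cup[j-1])-g([k]).$$
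Exactly $q+\rho_j=q$ of the resulting terms have the form $g(j\mid\cdot)$. The set $[k]\in\mathcal L^+$ supplies $g(j\mid[j-1])$. ∎

## 3 Proofs of Main Results

Fix a form (3).

### 3.1 Step 1: The Graph

Call each triple $\sigma=(s,j,t)\in\{1,2\}\times[k]\times[q]$ a *chain*. One side of the graph consists of disjoint *pairs* of vertices:

- $\mathsf X_j^c$, for $j\in[k]$ and $c\in[q]$;
- $\mathsf P_\sigma^c$, for each chain $\sigma$ and $c\in[q]$.

The other side consists of single vertices called *checks*. Joining a check to a pair means joining it to both vertices. Each chain $\sigma=(s,j,t)$ has the following checks.

- For $c\in[q]$, the *main check* $\mathsf M_\sigma^c$ is joined to $\mathsf X_j^c$ and $\mathsf P_\sigma^c$ by *plain* edges. It is joined to $\mathsf X_a^c$, for every $a\in A_{jt}$, by *shielded* edges.
- For $0\le c\le q$, the *link check* $\mathsf R_\sigma^c$ is joined to $\mathsf P_\sigma^c$ and $\mathsf P_\sigma^{c+1}$ by plain edges. Here $\mathsf P^0_\sigma$ and $\mathsf P^{q+1}_\sigma$ are empty.

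Finally, for each shielded edge $uv$, add four new vertices $u_1,u_2,v_1,v_2$ and all missing edges between $\{u,u_1,u_2\}$ and $\{v,v_1,v_2\}$. The result is $H_L$.

This graph is bipartite. The chains connect the pairs $\mathsf X_j^c$ for different $c$, and the sets $A_{j1}$ connect them for different $j$. So $H_L$ is connected. Every pair is joined to at least two checks, so every edge lies on a 4-cycle.

### 3.2 Step 2: An Information Inequality Gives a Comparison

Suppose $L$ is an information inequality. Take an SBM with $Q\ne0$ and scale its weights so that $Z(C_4)=1$. By (1), we must show that $|Z(H_L)|\le1$.

**Summing out shields and checks.** Fix the labels of the ends of a shielded edge and sum over its four extra vertices. Lemma 2.1 shows that the resulting factor lies in $[-1,1]$. Absorb it into the interaction on that edge.

Next, sum over the label of each check $i$. This gives a function $T_i(x)$ of the labels on the set $N_i$ of pairs joined to $i$, and
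$$|Z(H_L)|\le Z^*:=\sum_x\mu(x)\prod_i|T_i(x)|.$$
Here $x$ labels all pairs, and $\mu(\cdot)$ is the product of the weights of the labels listed.

If a pair $J$ with labels $x_J=(a,a')$ is joined to $i$ by plain edges, then $T_i(x)=\sum_y\mu_yg(y)Q_{ay}Q_{a'y}$. The function $g$ takes values in $[-1,1]$ and does not depend on $x_J$. For all values of the other labels, Lemma 2.1 therefore gives
$$\sum_{x_J}\mu(x_J)T_i(x)^2\le1.\tag{4}$$

**Passing to entropy.** We may assume $Z^*>0$. Draw $\mathbf x$ from the distribution $\nu(x)=\mu(x)\prod_i|T_i(x)|/Z^*$. For a set $S$ of pairs and a check $i$, define
$$h(S)=\operatorname{Ent}(\mathbf x_S)+\sum_{J\in S}\mathbb E\log\mu(\mathbf x_J),\qquad\tau_i=\mathbb E\log|T_i(\mathbf x)|.$$
If $\mathcal V$ is the set of all pairs, then
$$\log Z^*=h(\mathcal V)+\sum_i\tau_i.\tag{5}$$

The function $h$ is an entropy function plus an additive function, so it is submodular. In particular, for disjoint sets it is subadditive, and further conditioning decreases it. We never use that $h$ is monotone or non-negative.

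Whenever $J$ is joined to $i$ by plain edges, Jensen's inequality and (4) give
$$h(J\mid N_i\setminus J)+2\tau_i=\mathbb E\log\frac{\mu(\mathbf x_J)T_i(\mathbf x)^2}{\nu(\mathbf x_J\mid\mathbf x_{N_i\setminus J})}\le0.\tag{6}$$

**One chain.** Let $\mathcal X$ be the set of all pairs $\mathsf X_j^c$, and write $\mathsf X_A^c=\{\mathsf X_a^c:a\in A\}$. Let $\mathcal P_s$ be the set of all $\mathsf P$-pairs in chains with first coordinate $s$.

Fix $\sigma=(s,j,t)$ and an index $b\in[q]$. Let $\mathsf P_\sigma=\{\mathsf P^1,\dots,\mathsf P^q\}$, omitting $\sigma$ from individual pairs and checks. Apply (6) once to each check of the chain, enlarging the conditioning in the first two lines:
$$\begin{aligned}
-2\tau_{\mathsf M^b}&\ge h(\mathsf X_j^b\mid\mathsf X^b_{A_{jt}},\mathcal P_s),\\
-2\tau_{\mathsf M^c}&\ge h(\mathsf P^c\mid\mathcal X)&&(c\ne b),\\
-2\tau_{\mathsf R^{c-1}}&\ge h(\mathsf P^c\mid\mathsf P^{c-1})&&(1\le c\le b),\\
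-2\tau_{\mathsf R^{c}}&\ge h(\mathsf P^c\mid\mathsf P^{c+1})&&(b\le c\le q).
\end{aligned}$$
By the chain rule and submodularity, the right sides of the last two lines sum to at least
$$h(\mathsf P^1,\dots,\mathsf P^b)+h(\mathsf P^b,\dots,\mathsf P^q)\ge h(\mathsf P_\sigma)+h(\mathsf P^b).$$
Also $h(\mathsf P^b)+\sum_{c\ne b}h(\mathsf P^c\mid\mathcal X)\ge h(\mathsf P_\sigma\mid\mathcal X)$. Adding all four lines and averaging over $b$ yields
$$-2\sum_{i\text{ in }\sigma}\tau_i\ge\frac1q\sum_{b=1}^qh(\mathsf X_j^b\mid\mathsf X^b_{A_{jt}},\mathcal P_s)+h(\mathsf P_\sigma)+h(\mathsf P_\sigma\mid\mathcal X).\tag{7}$$

**Applying the information inequality.** Fix $s$ and $b$. Apply (3) to the labels of $\mathsf X_1^b,\dots,\mathsf X_k^b$ conditioned on each value of $\mathbf x_{\mathcal P_s}$, and average. Then add $q\sum_j\mathbb E\log\mu(\mathbf x_{\mathsf X_j^b})$ to both sides. This gives
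$$\sum_{j,t}h(\mathsf X_j^b\mid\mathsf X^b_{A_{jt}},\mathcal P_s)\ge q\,h(\mathsf X^b_{[k]}\mid\mathcal P_s).$$
Summing (7) over $j,t$ and using subadditivity, we obtain
$$\begin{aligned}
-2\sum_{j,t}\ \sum_{i\text{ in }(s,j,t)}\tau_i&\ge h(\mathcal X\mid\mathcal P_s)+h(\mathcal P_s)+h(\mathcal P_s\mid\mathcal X)\\
&=h(\mathcal X)+2h(\mathcal P_s\mid\mathcal X).
\end{aligned}$$
Adding the cases $s=1,2$ gives
$$-2\sum_i\tau_i\ge2h(\mathcal X)+2h(\mathcal P_1\mid\mathcal X)+2h(\mathcal P_2\mid\mathcal X)\ge2h(\mathcal V).$$
By (5), $Z^*\le1$. This proves part 1 of Theorem 1.1. ∎

### 3.3 Step 3: Subspaces Give a Colored Model

Suppose the rank function $g$ of subspaces $U_1,\dots,U_k$ over a field with $\kappa$ elements satisfies $\delta:=-L(g)>0$. Taking direct sums of copies of the arrangement makes $\delta$ arbitrarily large. We build an admissible colored model for $H_L$ of value at least $\kappa^\delta$.

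**Linear equations.** Let $E_j=U_j^*$. Let $E\subseteq\bigoplus_jE_j$ consist of the tuples $(\xi|_{U_j})_j$, where $\xi$ ranges over linear functionals on the ambient space. The projection of $E$ to a coordinate set $A$ has dimension $g(A)$.

Put $n_j=g(j)$ and $e_{jt}=g(j\mid A_{jt})$. The subspace
$$\{z_j:z\in E,\ z_a=0\text{ for all }a\in A_{jt}\}\subseteq E_j$$
has dimension $e_{jt}$. Let $\phi_{jt}:E_j\to G_{jt}$ be the quotient map by this subspace, so that $\dim G_{jt}=n_j-e_{jt}$.

On $E$, the value $\phi_{jt}(z_j)$ is a linear function of $(z_a)_{a\in A_{jt}}$. Extending that function to $\bigoplus_{a\in A_{jt}}E_a$ gives linear maps $\psi_{jta}:E_a\to G_{jt}$ such that every $z\in E$ satisfies
$$\phi_{jt}(z_j)+\sum_{a\in A_{jt}}\psi_{jta}(z_a)=0.\tag{8}$$

**The model before shielding.** Ignore the extra shield vertices for now. For $\sigma=(s,j,t)$, choose labels and masses as follows.

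| Vertex | Label set | Mass |
|---|---|---|
| each vertex of $\mathsf X_j^c$ | $E_j$ | $\kappa^{n_j/2}$ |
| each vertex of $\mathsf P_\sigma^c$ | one point | $\kappa^{e_{jt}/2}$ |
| $\mathsf M_\sigma^c$ | $\widehat{G_{jt}}$ | $\kappa^{-e_{jt}/2}$ |
| $\mathsf R_\sigma^c$ | one point | $\kappa^{-e_{jt}/2}$ |

The edges from $\mathsf M_\sigma^c$ to $\mathsf X_j^c$ carry the kernel $\chi(\phi_{jt}(x))$. Its shielded edges to $\mathsf X_a^c$ carry $\chi(\psi_{jta}(x))$. All edges at $\mathsf P$-pairs carry the constant $1$.

Every plain edge has load one. At $\mathsf P$-pairs this is immediate. At $\mathsf X_j^c$, formula (2) gives $\kappa^{n_j-e_{jt}}/|G_{jt}|=1$.

Each chain has $2q$ vertices in $\mathsf P$-pairs and $2q+1$ checks, so its masses multiply to $\kappa^{-e_{jt}/2}$. There are two chains for each $(j,t)$. The product of all masses is therefore
$$\kappa^{\,q\sum_jn_j-\sum_{j,t}e_{jt}}.$$

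Let $z_j^c$ be the sum of the two labels on $\mathsf X_j^c$. Averaging over the characters at the main checks gives the indicator that each vector $z^c$ satisfies all equations (8). The vectors $z^1,\dots,z^q$ are independent and uniform in $\bigoplus_jE_j$. They all lie in $E$ with probability $\kappa^{q(g([k])-\sum_jn_j)}$. Hence
$$\text{value}\ge\kappa^{\,q\,g([k])-\sum_{j,t}e_{jt}}=\kappa^\delta.$$

**Shielding.** Only the shielded edges may have load greater than one. We treat them one at a time.

For a shielded edge $uv$, append coordinates $\alpha,\beta\in\mathbb F_2^N$ to the labels of $u$ and $v$, keeping their masses. Kernels outside this shield ignore the new coordinates, so their loads do not change. Give $u_1,u_2,v_1,v_2$ labels $\alpha_1,\alpha_2,\beta_1,\beta_2\in\mathbb F_2^N$ and mass $2^{N/4}$ each.

Put the kernel $(-1)^{\langle\cdot,\cdot\rangle}$ on the eight new edges, and multiply the kernel on $uv$ by $(-1)^{\langle\alpha,\beta\rangle}$. The nine signs multiply to
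$$(-1)^{\langle\alpha+\alpha_1+\alpha_2,\ \beta+\beta_1+\beta_2\rangle}.$$
For every $\alpha,\beta$, the mean of this product over the four new labels is $2^{-N}$. The new masses contribute $2^N$, so the value of the model is unchanged.

By (2), the edges $u_iv_{i'}$ have load one, the edges $uv_i$ have load $M_u^22^{-N/2}$, and the edges $u_iv$ have load $M_v^22^{-N/2}$. The load of $uv$ is multiplied by $2^{-N}$. For large $N$, all these loads are at most one. After all shielded edges are treated, the model is admissible.

### 3.4 Step 4: Removing Stars and Amplifying the Gap

By Step 3 and Lemma 2.2, the ratio $\Psi(H_L)/\Psi(C_4)$ is unbounded over SBMs with $\Phi(C_3)=0$.

Consider the SBM with uniform labels in $\mathbb Z_6$ and
$$Q^\circ_{xy}=\frac15\sum_{r=1}^5e^{2\pi\mathrm i\,r(x-y)/6}\in\{1,-1/5\}.$$
Its rows sum to zero, so all its star coefficients vanish. Expanding the product over edges shows that its coefficient at $H_L$ is $5^{-|E(H_L)|}$ times the number of nowhere-zero $\mathbb Z_6$-flows of $H_L$. Every bridgeless graph has such a flow [Sey81], so this coefficient is positive.

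Tensoring with $Q^\circ$ therefore removes all stars and changes the ratio by a fixed positive factor. We obtain an SBM with vanishing star and triangle coefficients and
$$0<\Psi(C_4)<\Psi(H_L)\le1.$$
Define $\epsilon>0$ by $\Psi(H_L)=\Psi(C_4)^{1-\epsilon}$. The tensor powers of this SBM prove part 2 of Theorem 1.1. ∎

### 3.5 Proof of Corollary 1.3

Given a machine $M$, construct $H=H_{L_M}$ using Theorems 1.2 and 1.1. Both questions have answer yes if $M$ runs forever, and answer no if $M$ halts. So both are undecidable.

For a fixed number of communities, $\Psi(H)>\Psi(C_4)$ is the polynomial inequality $\Phi(H)^4>\Phi(C_4)^{v(H)}$ in $(p,Q)$. Its solvability is decidable by Tarski's theorem. A computable bound on the number of communities would thus decide the first question. So would a proof system covering all true comparisons, since we could search for a proof and a counterexample in parallel. ∎

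## 4 Comparison Inequalities

### 4.1 Non-Negative SBMs: A Duality Approach

*Proof of Theorem 1.4.* Suppose $H$ has a 2-factor. When $Q$ is non-negative, deleting all other edges cannot decrease $\Phi(H)$. Each remaining cycle has length $\ell\ge4$, and $|\Phi(C_\ell)|\le\Psi(C_4)^\ell$ by monotonicity of Schatten norms [BB25, Theorem 4.1]. Multiplying over the cycles gives $\Psi(H)\le\Psi(C_4)$.

Now suppose $H$ has no 2-factor. The incidence matrix of a bipartite graph is totally unimodular, so no $y\in[0,1]^{E(H)}$ has $\sum_{e\ni u}y_e=2$ at every vertex. A separating hyperplane gives real numbers $m_u$ with
$$2\sum_um_u>\sum_{uv\in E(H)}(m_u+m_v)^+.$$
Give each vertex one label and mass $e^{\lambda m_u}$, and give $uv$ the kernel $e^{-\lambda(m_u+m_v)^+/2}$. This non-negative colored model is admissible for $\lambda>0$, and its value tends to infinity with $\lambda$. Lemma 2.2 completes the proof. ∎

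### 4.2 Regular Bipartite Graphs: An Interpolation Approach

*Proof of Theorem 1.5.* Let $H$ be bipartite and $d$-regular. Summing out one side gives $v(H)/2$ functions, each of $L^d$ norm $\Phi(K_{d,d})^{1/d}$. Every remaining label appears in exactly $d$ of them. Finner's inequality [Fin92] bounds the mean of such a product by the product of the $L^d$ norms, so $\Psi(H)\le\Psi(K_{d,d})$. Since $K_{d,d}$ and $K_{2,2d-2}$ both have $2d$ vertices, it suffices to show
$$\Phi(K_{d,d})\le\Phi(K_{2,2d-2}).\tag{9}$$

Let $A=(\sqrt{p_x}Q_{xy}\sqrt{p_y})$, and draw independent labels $x_3,\dots,x_d,y_3,\dots,y_d$ from $p$. Define diagonal matrices $F,G$ and a scalar $\omega\in[-1,1]$ by
$$F_{xx}=\prod_{b\ge3}Q_{xy_b},\qquad G_{yy}=\prod_{a\ge3}Q_{x_ay},\qquad\omega=\prod_{a,b\ge3}Q_{x_ay_b}.$$
For complex $z$, obtain $A_z$ from $A$ by replacing each non-zero eigenvalue $\lambda$ with $\operatorname{sgn}(\lambda)|\lambda|^z$. The function
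$$\varphi(z)=\mathbb E\Big[\omega\operatorname{tr}\big((FA_zGA_{2-z})^2\big)\Big]$$
is analytic and bounded on the strip $0\le\operatorname{Re}z\le2$, and $\varphi(1)=\Phi(K_{d,d})$.

If $\operatorname{Re}z=0$, then $U=A_z$ is a contraction and $A_{2-z}=|A|U^*|A|$, where $|A|=(A^2)^{1/2}$. The bound $|\operatorname{tr}B^2|\le\|B\|_{\rm HS}^2$ gives
$$\big|\operatorname{tr}\big((FA_zGA_{2-z})^2\big)\big|\le\big\||A|FUG|A|\big\|_{\rm HS}^2=\operatorname{tr}\big(FA^2F\,U\,GA^2G\,U^*\big).$$
The matrices $FA^2F$ and $GA^2G$ are independent. Both have mean $\Gamma$, where
$$\Gamma_{xx'}=\sqrt{p_xp_{x'}}\Big(\sum_yp_yQ_{xy}Q_{x'y}\Big)^{d-1}.$$
Hence $|\varphi(z)|\le\operatorname{tr}(\Gamma U\Gamma U^*)\le\|\Gamma\|_{\rm HS}^2=\Phi(K_{2,2d-2})$. Exchanging $F$ and $G$ gives the same bound when $\operatorname{Re}z=2$. Hadamard's three-lines theorem now proves (9).

It remains to exclude other values of $t$.

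- For $t<2d-2$, take uniform labels in $\mathbb F_2^N$ and $Q_{xy}=(-1)^{\langle x,y\rangle}$. Then $\Psi(K_{a,b})=2^{-N/(a+b)}$.
- For $t>2d-2$, take $N$ uniform labels and $Q=I$. Then $\Psi(K_{a,b})=N^{-1+1/(a+b)}$.

In both cases $\Psi(K_{d,d})/\Psi(K_{2,t})\to\infty$ as $N\to\infty$. ∎

## 5 Future Directions

**1. Between entropy and rank.** Theorem 1.1 says nothing about forms that hold for subspaces but fail for entropy. Does $C_4$ dominate $H_L$ when $L$ is Ingleton's form?

**2. Restricted graphs.** Is domination by $C_4$ decidable for planar graphs, or for graphs of bounded treewidth? The latter are of interest because their signed counts can be computed quickly.

**3. Odd degrees.** Inequality (9) holds for every $d\ge2$, but our reduction to it uses that $d$ is even. Does $K_{2,4}$ dominate every cubic bipartite graph?
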